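# Beyond One Router: The Price of Order for a Layer of Softmax Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Two identical writes are ordered when attention gives the later one at least $r>1$ times the weight of the earlier. Bruce (2026) prices this for one softmax router: ordering all pairs among $n$ positions takes positional range linear in $n$, and range $B$ leaves a fraction of order $1/B$ unordered. We determine the price, up to factors depending only on $r$, for a fixed convex combination of any number of softmax heads. Put $\gamma=(r-1)/(r+1)$, and require a single write to keep half the mass on average. Ordering every pair then takes range $\Theta(n^{\gamma})$, and range $B$ leaves a fraction $\Theta(B^{-1/\gamma})$ unordered as $n\to\infty$. The lower bound holds at every length, with any background and any null. Against exchangeable backgrounds it also bounds the length-averaged retrieval margin, with no mean-field approximation. The matching construction needs a margin of the same order as its range and uses $O(\ln^3 n)$ heads. A number of heads independent of $n$ reaches $n^{\gamma+\varepsilon}$. Monotone biases cannot make this saving, and repeated writes erode it. Giving a fixed majority to the latest of up to $m$ identical writes takes range $n^{1-\Theta(1/m)}$, and linear range once $m\ge\ln n$.

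## 1 Introduction: averaging heads makes order cheaper

A key that has been written twice should return its second value. Content cannot separate the two copies, so a soft reader has to separate them by position. The price of order of Bruce (2026, Proposition 11) settles the cost for one router. With positional range $B$ and $K=\lfloor B/\ln r\rfloor$, a staircase is optimal, and it leaves a fraction of pairs tending to $1/(K+1)$ unordered. Ordering every pair takes $B\ge(n-1)\ln r$. The same proposition charges the positional term to the router's retrieval margin, in mean field.

That proof uses transitivity. If one router prefers $k$ to $j$ and $j$ to $i$, each by a factor $r$, it prefers $k$ to $i$ by $r^2$. An attention layer adds heads that have different normalizers, and its preferences need not compound. It may let a fraction $\gamma=(r-1)/(r+1)$ of its heads decide a pair while the others cancel, and choose different heads for different pairs. We show that this lowers the price from $n$ to $n^\gamma$, and that no layer that retrieves single writes does better. At the ratio $r=9$ of Bruce's arrow test, the range falls to order $n^{4/5}$ and the unordered fraction to order $B^{-5/4}$. At $r=2$ they are $n^{1/3}$ and $B^{-3}$.

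The closest earlier result concerns hard comparisons. Sawin and Tao proved that random variables $X_1,\dots,X_n\in\{1,\dots,K\}$ with $\Pr(X_k>X_j)\ge\beta>\frac12$ for all $j<k$ satisfy $n\le K^{1/(2\beta-1)}$. We take the statement from Fox et al. (2025, Proposition 1.6), who report that the proof is Fourier-analytic. A softmax head with no background is a hard comparison of logits perturbed by Gumbel noise, and $\beta=r/(r+1)$ gives $2\beta-1=\gamma$. So the exponent of the lower bound for all pairs, bounded range and no background should be credited to them, as should the use of Fourier analysis. Their statement does not cover a fraction of the pairs, heads that lose mass to a background, unbounded range or more than two writes.

Our constructions start from the cyclic windows of digits of Gowers & Long (2016, Proposition 1.12). We add cancellation outside the window and control of the softmax's losses inside it. In the attention literature, Raikova (2026) describes the convex hull of scalar heads without a positional bias, and Wu et al. (2026) bound the context at which rotary scores can serve both content and position. Those works ask different questions.

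**Contributions.**

- A lower bound on the price of order for any number of heads and any fraction of pairs. It is stated in range for arbitrary backgrounds and in margin for exchangeable ones (Section 3).
- A construction that meets the bound up to a constant factor, given a margin of the same order (Section 3).
- The roles of the number of heads, of monotonicity and of signed output weights (Section 4).
- The price of reading the latest of $m$ writes, which runs from the two-write power law to the linear price (Section 5).

Appendix A contains all proofs.

## 2 A layer, its range and its margin

**Heads.** Fix a query and $n\ge2$ positions. A head has a match logit $t$, background logits $z_1,\dots,z_n$, a null weight $\nu\ge0$ and a positional term $b_1,\dots,b_n$. Its *range* is $B=\max_j b_j-\min_j b_j$. Identical writes replace the background at a set $W$ of positions. The write at $j\in W$ receives

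$$w_j^W=\frac{A_j}{\nu+\sum_{i\in W}A_i+\sum_{i\notin W}u_i},\qquad A_i=e^{t+b_i},\quad u_i=e^{z_i+b_i}.$$

None of $t,z,\nu,b$ depends on $W$. As in Bruce (2026), $b$ is an arbitrary function of position.

**Layers.** A *layer* is a finite family of heads with weights $a_h\ge0$ that sum to one. It gives a write the weight $\bar w_j^W=\sum_h a_hw^W_{h,j}$. Each head has its own $t,z,\nu$ and $b$. The $a_h$ and the positional terms are deterministic. The other quantities may be random, with any dependence between heads.

A pair $j<k$ is *ordered* if $\bar w_k^{\{j,k\}}\ge r\,\bar w_j^{\{j,k\}}$. We drop the superscript for pairs. The condition is equivalent to

$$\bar w_k-\bar w_j\ge\gamma(\bar w_j+\bar w_k),\qquad \gamma=\frac{r-1}{r+1}.\tag{1}$$

Let $\delta$ be the expected fraction of unordered pairs. Let $\mu=\frac1n\sum_j\mathbb E\,\bar w_j^{\{j\}}$ be the mean weight of a single write. If every position is retrievable, meaning that a single write there holds half the mass, then $\mu\ge\frac12$.

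**Margins.** Put $S_i=e^{z_1}+\dots+e^{z_i}$. The *margin* $\Delta=t-\ln S_n$ is the log-odds of a match against the whole background, with the positional term removed. In the constructions, a layer *has margin $x$* if every head has $\nu=0$ and $\Delta\ge x$.

When the $z_i$ are exchangeable given $t$, we also use the *mean margin*, averaged over lengths:

$$D=\frac1n\sum_{i=1}^n\mathbb E\ln\Big(1+\frac{e^t}{S_i}\Big).$$

For other backgrounds set $D=\infty$. Mean field corresponds to a constant background, in which $t$ is deterministic and all $z_i$ equal one constant. There $e^t/S_i=e^\Delta n/i$, and $\sum_i\ln(n/i)\le n$ gives

$$D\le 1+\ln(1+e^\Delta).\tag{2}$$

The *price* of a layer charges each head the smaller of its two resources:

$$P=\sum_h a_hP_h,\qquad P_h=\min(B_h,D_h).$$

A lower bound on $P$ therefore bounds the average range and the average mean margin at once.

## 3 Two writes: the price of order is a power law

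**Theorem 1 (The price of order for a layer).** *Fix $r>1$.*

*(a) Every layer satisfies*

$$2+P\ \ge\ e^{-8/\mu}\Big(2\delta+\frac2n\Big)^{-\gamma}.$$

*(b) There is a constant $C_r$ with the following property. For every $n$ and every real $N\ge2$, there are at most $C_r\ln^3N$ positional terms, each of range at most $B=C_rN^\gamma$, such that whenever their equal-weight layer has margin $2B$:*

- *every position is retrievable;*
- *at most a fraction $1/N$ of the pairs is unordered;*
- *every pair is ordered if $n\le N$.*

**Corollary 2 (Three matching rates).** *Consider layers with $\mu\ge\frac12$. Constants depend only on $r$.*

*(a) With the content logits free, the least bound on the ranges that allows every pair to be ordered is $\Theta(n^\gamma)$.*

*(b) With the content logits free and all ranges at most a large $B$, the least unordered fraction is $\Theta(B^{-1/\gamma})$ for all sufficiently large $n$.*

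*(c) With constant backgrounds, a large margin $\Delta$ in every head and unrestricted ranges, the least unordered fraction is $\Theta(\Delta^{-1/\gamma})$ for all sufficiently large $n$.*

**Why a power.** Distances between positions occupy about $\ln n$ logarithmic scales. Weighting a pair by $1/(k-j)$ counts these scales equally. The proof of (a) shows that one head can favour the later write on about $\ln P_h$ of them. By (1), every scale needs a share $\gamma$ of the heads, which forces $\ln P\gtrsim\gamma\ln n$. In the construction each head reads a window of binary digits of the position. It is exactly neutral, in expectation, on pairs whose leading differing digit it does not read.

**Why mean field is not needed.** For any background sum $Z>0$,

$$\frac{A_k-A_j}{A_j+A_k+Z}=\tanh\frac{x_k-x_j}{2},\qquad x_j=\ln\Big(1+\frac{2A_j}{Z}\Big).\tag{3}$$

So a head with a background separates two writes as a background-free head with logits $x_j$ would. Raising $b$ at many positions also raises the background at those positions. For an exchangeable background this keeps the expected mean of the $x_j$ at most $D+\ln2$, however large the range. No concentration of $Z$ is required, so the bound also holds when a few background keys dominate the sum.

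## 4 Heads help only when they disagree

The saving does not come from spreading a linear range over many heads. A bounded number of heads already makes the sum of all ranges sublinear.

**Proposition 3 (A fixed number of heads).** *For $\varepsilon>0$ let $L=\lceil\max(6/\varepsilon,\,5/(1-\gamma))\rceil$. The conclusions of Theorem 1(b) hold with $2L^3$ heads and $B=C_{r,\varepsilon}N^{\gamma+\varepsilon}$.*

The saving does require heads that sometimes prefer the earlier write. ALiBi gives its heads different slopes (Press et al., 2022), but all of them favour the later position.

**Proposition 4 (Monotone heads pay the linear price).** *If every positional term is nondecreasing and every adjacent pair is ordered almost surely, then $\sum_ha_hB_h\ge2\gamma(\mu n-1)$.*

Value and output maps followed by a linear readout can give heads coefficients of either sign and any size. Such coefficients trade against the logarithm of the price.

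**Proposition 5 (Output weight against range).** *Let the $a_h$ be arbitrary reals. If $\sum_ha_h(w_{h,k}-w_{h,j})\ge g>0$ almost surely for all $j<k$, then*

$$\sum_h|a_h|\big(\ln(2+P_h)+7\big)\ \ge\ g\big(\ln(n/2)-1\big).$$

*With sufficient margin, the left side can be made $(1+o(1))\,g\ln n$.*

## 5 Many writes bring the linear price back

A store may overwrite a key more than once. Fix $p\in(\frac12,1)$ and a deterministic background. A layer *reads the latest of $m$* if $\bar w^W_{\max W}\ge p$ for every nonempty $W$ with $|W|\le m$.

**Theorem 6 (The price of repeated writes).** *There are constants $c_p,C_p>0$ such that, for all $n,m\ge2$:*

*(a) If a layer with all ranges at most $B$ reads the latest of $m$, on any background, then*
$$2+B\ge c_p\,n^{1-C_p/m}.$$

*(b) There are positional terms of range at most*
$$B=C_p(\ln m)\,n^{1-2(1-p)/(m-1)}$$
*whose equal-weight layer reads the latest of $m$ whenever it has margin $2B$. One head with range at most $B=C_pn$ and margin $2B$ does so for every $m$.*

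The exponent therefore falls short of one by $\Theta(1/m)$, and for $m\ge\ln n$ the price is $\Theta(n)$.

Part (a) needs more than a bound on the average pair. Such a bound would allow a head to concentrate its mistakes on a few positions and be nearly perfect elsewhere. We rule this out by showing that every set of positions of density $\rho$ contains inversions of total weight proportional to $\rho^2$ (Lemma 11). Earlier writes placed at random scales then find those inversions.

## 6 What the prices cover

| Reader | Task | Positional range | Priced by |
|---|---|---|---|
| One head | Order every pair | $(n-1)\ln r$ | Bruce (2026) |
| Nondecreasing heads, any number | Order every pair | $\Theta(n)$ | Proposition 4 |
| $O_r(\varepsilon^{-3})$ heads, $\varepsilon\le1$ | Order every pair | $O(n^{\gamma+\varepsilon})$ | Proposition 3 |
| Any number of heads | Order every pair | $\Theta(n^{\gamma})$ | Theorem 1 |
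| Any number of heads | Latest of $m$, $m$ fixed | $n^{1-\Theta(1/m)}$ | Theorem 6 |
| Any number of heads | Latest of $m\ge\ln n$ | $\Theta(n)$ | Theorem 6 |

Table 1: The price of order for fixed $r$ and $p$, with single writes retrievable and with enough margin for the constructions.

**Limits.** The results concern the attention weights of one layer with fixed mixing coefficients. They do not price depth, nonlinear readouts or positional terms that depend on where the other writes are. For one head, Bruce's exact count is stronger than Theorem 1(a). The constants are large and unoptimized, so we claim no gain at practical lengths, and we report no experiments.

**Next questions.** We have not determined the best exponent for a given finite number of heads, or the constant in the deficit $\Theta(1/m)$. Theorem 6(a) is proved for range only, and we do not have its counterpart for margin.

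## A Proofs

Write $\sigma(y)=1/(1+e^{-y})$. We use $\sigma(-y)=\frac12(1-\tanh\frac y2)$ and $\tanh\frac y2\ge1-2e^{-y}$.

### A.1 Counting scales

For an integer $Q\ge1$ and a function $g$ of pairs, put

$$T(d)=\frac{d}{d^2+Q^2},\qquad \langle g\rangle=\frac1n\sum_{j<k}T(k-j)\,g(j,k).$$

For $d\ge0$,

$$T(d)\le\frac1{2Q},\qquad T(d)\le\frac2{d+2Q}.\tag{4}$$

The kernel $T$ is a smoothed Hilbert kernel. Testing order against the Hilbert kernel is classical in the study of triangular truncation (Kwapień & Pełczyński, 1970). For $y\in\mathbb R^n$ let $X(y)=\min_c\frac1n\sum_j|y_j-c|$.

**Lemma 7.** *Let $n\ge1$, $y\in\mathbb R^n$ and $R>0$, and let $s\in[0,1]^n$ have mean $\bar s$. Then*

*(a)* $\ \big\langle\tfrac12(s_j+s_k)\big\rangle\ge\bar s\ln\frac n{2Q}-1$;

*(b)* $\ \big|\big\langle s_js_k\tanh\frac{y_k-y_j}2\big\rangle\big|\le\bar s\ln(1+R)+4\sqrt{X(y)/R}$;

*(c)* $\ |\langle s_k-s_j\rangle|\le\pi/2$.

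*Proof.* *Part (a).* For $d\ge Q$ we have $T(d)\ge1/(d+Q)$. Hence $\sum_{d=1}^JT(d)\ge\ln\frac{J+1}{2Q}$ for every $J\ge0$, the right side being negative when $J<Q$. It follows that

$$\sum_{k\ne j}T(|k-j|)\ge2\ln\frac n{2Q}-\ln\frac nj-\ln\frac n{n+1-j}.$$

Multiply by $s_j/(2n)$, sum over $j$, and use $s_j\le1$ and $\sum_j\ln(n/j)\le n$.

*A bilinear bound.* Let $\psi(\theta)=\pi\sinh(Q(\pi-\theta))/\sinh(Q\pi)$ on $[0,2\pi]$. Then $|\psi|\le\pi$, and direct integration gives $T(d)=\frac1{2\pi}\int_0^{2\pi}\psi(\theta)\sin(d\theta)\,d\theta$ for integer $d$. For real vectors $\alpha,\beta$, write $\hat\alpha(\theta)=\sum_k\alpha_ke^{\mathrm ik\theta}$ and similarly $\hat\beta$. Since $T$ is odd,

$$n\langle\alpha_k\beta_j-\alpha_j\beta_k\rangle=\sum_{j,k}T(k-j)\alpha_k\beta_j=\frac1{2\pi}\int_0^{2\pi}\psi\,\operatorname{Im}\big(\hat\alpha\,\overline{\hat\beta}\big).$$

Cauchy–Schwarz and Parseval give

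$$|\langle\alpha_k\beta_j-\alpha_j\beta_k\rangle|\le\frac\pi n\|\alpha\|_2\|\beta\|_2.\tag{5}$$

*Part (c).* Apply (5) with $\alpha_j=s_j-\frac12$ and $\beta_j=1$.

*Part (b).* Translate $y$ so that $X=X(y)$ is the mean of the $|y_j|$. For $\omega>0$ take $\alpha_j=s_j\sin\omega y_j$ and $\beta_j=s_j\cos\omega y_j$. Then $\|\alpha\|_2^2+\|\beta\|_2^2\le n\bar s$. Also $\|\beta\|_2^2\le n$, and $\|\alpha\|_2^2\le n\omega X$ because $\sin^2v\le|v|$. By (5),

$$|\langle s_js_k\sin\omega(y_k-y_j)\rangle|\le\pi\min\big(\bar s/2,\sqrt{\omega X}\big).$$

Now use the identity $\tanh\frac v2=\int_0^\infty\frac{2\sin\omega v}{\sinh\pi\omega}\,d\omega$ (Gradshteyn & Ryzhik, 2007, 3.981.1). The frequencies below $1/R$ contribute at most

$$\int_0^{1/R}\frac2{\pi\omega}\,\pi\sqrt{\omega X}\,d\omega=4\sqrt{X/R}.$$

The others contribute at most

$$\bar s\int_{1/R}^\infty\frac{\pi\,d\omega}{\sinh\pi\omega}=\bar s\ln\coth\frac\pi{2R}\le\bar s\ln(1+R),$$

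since $\coth v\le1+1/v$. □

### A.2 One head with its background

For one head put $Z=\nu+\sum_{i=1}^nu_i$ and $s_j=A_j/(A_j+Z)$, and define $x_j$ as in (3).

**Lemma 8.** *For every realization and every $R>0$,*

$$|\langle w_k-w_j\rangle|\le\bar s\ln(1+R)+4\sqrt{X(x)/R}+\frac{\pi+1}2.$$

*Moreover $\mathbb E\,X(x)\le1+\min(B,D)$.*

*Proof.* Let $g(j,k)=(A_k-A_j)/(A_j+A_k+Z)$. Substituting the definitions gives both (3) and $g=(s_k-s_j)/(1-s_js_k)$. Therefore

$$g(j,k)=(s_k-s_j)+s_js_k\tanh\frac{x_k-x_j}2,$$

and Lemma 7(b,c) bounds $|\langle g\rangle|$.

The true normalizer omits $u_j$ and $u_k$, so

$$g(j,k)=(w_k-w_j)\Big(1-\frac{u_j+u_k}{A_j+A_k+Z}\Big).$$

Thus $g$ differs from $w_k-w_j$ by at most $(u_j+u_k)/Z$. These errors sum over all pairs to at most $n-1$. Since $T\le\frac12$, they change $\langle\cdot\rangle$ by at most $\frac12$. This proves the first claim.

For a given $Z$, $x_j$ is a 1-Lipschitz function of $b_j$, so $X(x)\le B$. For the margin, list the positions as $j_1,\dots,j_n$ in nonincreasing order of $b$. Then $Z\ge e^{b_{j_i}}\sum_{l\le i}e^{z_{j_l}}$, and so

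$$0\le x_{j_i}\le\ln2+\ln\Big(1+\frac{e^t}{\sum_{l\le i}e^{z_{j_l}}}\Big).$$

The list is deterministic. If the background is exchangeable given $t$, the last fraction has the law of $e^t/S_i$. Taking $c=0$ in the definition of $X$ gives $\mathbb EX(x)\le\ln2+D$. □

### A.3 The lower bound for a layer

*Proof of Theorem 1(a).* Take $Q=\max(1,\lceil\delta n\rceil)$, so that $\delta n\le Q\le\delta n+1$. By (1), every pair satisfies

$$\bar w_k-\bar w_j\ge\gamma(\bar w_j+\bar w_k)-2\cdot\mathbf 1\{(j,k)\text{ is unordered}\}.$$

In each head,

$$w_j+w_k\ge\frac{A_j+A_k}{A_j+A_k+Z}\ge\frac{s_j+s_k}2.$$

By (4), $\mathbb E\langle2\cdot\mathbf 1\{\text{unordered}\}\rangle\le\delta n/(2Q)\le\frac12$. Put $\mu'=\sum_ha_h\mathbb E\,\bar s_h$. Lemma 7(a) now gives

$$\mathbb E\langle\bar w_k-\bar w_j\rangle\ge\gamma\Big(\mu'\ln\frac n{2Q}-1\Big)-\frac12.$$

For the upper bound, apply Lemma 8 to every head with the same $R=1+P$. Since $\sum_ha_h\mathbb EX(x_h)\le R$, Jensen's inequality gives

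$$\mathbb E\langle\bar w_k-\bar w_j\rangle\le\mu'\ln(2+P)+4+\frac{\pi+1}2.$$

With $Y=\gamma\ln\frac n{2Q}-\ln(2+P)$, the two bounds yield $\mu'Y\le6+\pi/2$.

In each head $w_j^{\{j\}}-s_j\le u_j/Z$, so $\mu\le\mu'+1/n$. If $Y>0$, then $Y\le\ln n$ gives

$$\mu Y\le6+\frac\pi2+\frac{\ln n}n<8.$$

So $Y\le8/\mu$ in all cases. Finally, $n/(2Q)\ge(2\delta+2/n)^{-1}$. □

### A.4 The matching construction

**Lemma 9.** *Let $1\le M<L$ be integers and $\lambda=\ln\frac{16L}{L-M}$. There is a finitely supported random positional term on $\{0,\dots,2^L-1\}$, with range at most $2^{M+13}\lambda$, such that for all $j<k$*

$$\mathbb E\tanh\frac{b_k-b_j}2\ge\frac{M-2}L.$$

*Proof.* Number the bits from $0$, the least significant, to $L-1$. For a pair $j<k$, let $i$ be the highest bit at which they differ.

*One window.* A window is a nonempty interval of bits $I=[l,l')$. Define

$$c_I(j)=\lfloor j/2^l\rfloor\bmod2^{|I|},\qquad \chi(c)=\sum_{v\ge0}\lfloor c/2^v\rfloor\le2c,\qquad K_I=2^{|I|+3},$$

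$$f_I(j)=\big(\chi(c_I(j))+U_{I,\lfloor j/2^{l'}\rfloor}\big)\bmod K_I.$$

If $l'<L$, the offsets $U$ are independent and uniform modulo $K_I$. If $l'=L$, the offset is zero. There are three cases.

- If $i<l$, then $f_I(j)=f_I(k)$.
- If $i\ge l'$, then $f_I(j)$ and $f_I(k)$ are independent and uniform.
- If $i\in I$, the two positions share an offset.

In the third case put $d=\chi(c_I(k))-\chi(c_I(j))$. The $v$-th term of this difference lies in $[1,2^{i-l+1-v}]$ for $v\le i-l$ and vanishes for larger $v$. So

$$i-l+1\le d\le2^{i-l+2}.$$

We have $f_I(k)-f_I(j)=d$ unless the reduction modulo $K_I$ wraps between the two values. A wrap has probability $d/K_I\le2^{i-l'-1}$ if $l'<L$, and is impossible if $l'=L$.

*Several windows.* Given disjoint windows with independent offsets, put

$$b_j=2\lambda\sum_IV_If_I(j),\qquad V_I=\prod_{I'\text{ below }I}2K_{I'}.$$

By induction, the windows below $I$ contribute between $0$ and $V_I/2$ to the sum. The same induction gives $0\le b_j\le\lambda\prod_I2^{|I|+4}$.

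Suppose $i$ lies in no window. The windows above $i$ agree at $j$ and $k$. Those below it give independent, identically distributed contributions at $j$ and $k$. So $b_k-b_j$ is symmetric, and $\mathbb E\tanh\frac{b_k-b_j}2=0$.

Suppose $i\in I=[l,l')$. The windows above $I$ agree. If $I$ does not wrap, then $b_k-b_j\ge2\lambda V_I(d-\frac12)\ge\lambda(i-l+1)$. Hence

$$\mathbb E\tanh\frac{b_k-b_j}2\ge1-2^{i-l'}\mathbf 1\{l'<L\}-2e^{-\lambda(i-l+1)}.\tag{6}$$

*Choosing the windows.* Draw $\theta$ uniformly modulo $L$ and take the arc of bits $\{\theta,\dots,\theta+M-1\}$ modulo $L$. It forms one window, or two if it passes from bit $L-1$ to bit $0$. Independently draw $G$ with $\Pr(G=v)=2^{-v-1}$ for $v\ge0$. If $G<L$ and $G$ is outside the arc, add the window $[G,G+1)$. There are at most three windows and at most $M+1$ bits, which gives the stated range.

The arc contains $i$ for $M$ values of $\theta$. We average the two losses in (6) over these values.

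- An upper end $l'<L$ determines $\theta$. These losses total at most $\frac1L\sum_{l'>i}2^{i-l'}\le\frac1L$.
- A lower end $l>0$ determines $\theta$. These losses total at most $\frac1L\cdot\frac2{e^\lambda-1}\le\frac1L$.
- The lower end $l=0$ loses at most $2e^{-\lambda(i+1)}\le2e^{-\lambda}2^{-i}=\frac14\big(1-\frac ML\big)2^{-i-1}$.

The extra window repays the last loss. With probability $(1-\frac ML)2^{-i-1}$, the arc misses $i$ and $G=i$. On that event (6) is at least $1-\frac12-\frac18>\frac14$. All remaining outcomes contribute zero. The total is at least $(M-2)/L$. □

**Lemma 10.** *Let $0<\gamma<1$ and let $L\ge12/(1-\gamma)$ be an integer. There are $3L^3$ positional terms on $2^L$ positions, each of range at most $2^{\gamma L+19}\ln\frac{32}{1-\gamma}$, whose average of $\tanh\frac{b_k-b_j}2$ is at least $\gamma+2/L$ for every $j<k$.*

*Proof.* Take $M=\lceil\gamma L\rceil+5$ in Lemma 9. Then $M\le\gamma L+6\le(1+\gamma)L/2$, which gives the range.

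Draw $H=3L^3$ independent terms. By the inequality of Hoeffding (1963), an average of $H$ independent variables in $[-1,1]$ falls more than $1/L$ below its mean with probability at most $e^{-H/(2L^2)}<4^{-L}$. There are fewer than $4^L$ pairs. So some draw has average at least $(M-3)/L\ge\gamma+2/L$ on every pair. □

*Restoring the background.* Consider a head with no null, range at most $B$ and margin $\Delta$. For any nonempty $W$, its background mass $\eta$ satisfies

$$\eta\le\frac{\sum_iu_i}{\min_jA_j}\le e^{B-\Delta}.\tag{7}$$

Its weights on the writes are $1-\eta$ times their background-free values. In particular, $w_k-w_j\ge\tanh\frac{b_k-b_j}2-\eta$ for a pair.

*Proof of Theorem 1(b).* Take $L=\lceil\max(\log_2N,\,12/(1-\gamma))\rceil$. Split the positions into $2^L$ consecutive blocks whose sizes differ by at most one, allowing empty blocks. Apply Lemma 10 to the block indices.

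For large enough $C_r$, the number of heads is at most $C_r\ln^3N$, and $B=C_rN^\gamma$ exceeds both the ranges and $\ln L$. With margin $2B$, (7) gives $\eta\le1/L$ in every head. So every position is retrievable. Every pair in different blocks has $\bar w_k-\bar w_j\ge\gamma$ and is ordered by (1).

Each position shares its block with at most $\lfloor(n-1)/2^L\rfloor$ others. So at most a fraction $2^{-L}\le1/N$ of pairs is unordered, and none if $n\le N$. □

*Proof of Corollary 2.* For the lower bounds use Theorem 1(a), with $P\le\max_hB_h$ in parts (a) and (b), and with (2) in part (c). For the upper bounds use Theorem 1(b) with $N=n$, $N=(B/C_r)^{1/\gamma}$ and $N=(\Delta/(2C_r))^{1/\gamma}$ respectively. □

### A.5 Few heads, monotone heads and signed heads

*Proof of Proposition 3.* Put $M=\lceil\gamma L\rceil+3$, so that $M\le\gamma L+4<L$. By Bertrand's postulate, choose a prime $q$ with $L^2N^{1/L}\le q\le4L^2N^{1/L}$. Split the positions into $q^L\ge N$ blocks as above, and write each block index with base-$q$ digits $d_{L-1},\dots,d_0$.

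We replace the random offsets by polynomial evaluation, as in Reed & Solomon (1960). A head is specified by one of the $L$ cyclic arcs of $M$ digits, a point $v\in\{0,\dots,L^2-1\}$ and a sign. It reads the digits from the most significant down and keeps those in the arc. It replaces each maximal run $[l,l')$ outside the arc by one symbol. For the positive sign the symbol is

$$c=\Big(\sum_{i=l}^{l'-1}d_iv^{i-l}\Big)\bmod q,$$

and for the negative sign it is $q-1-c$. There are at most two such runs. So the resulting word, read in base $q$, is an integer $f<q^{M+2}$. Set $b=f\ln(2L)$.

Take block indices $j<k$ with highest differing digit $i$. If $i$ is in the arc, then $f(k)>f(j)$. Otherwise the symbols before the run containing $i$ agree, and the two polynomials of that run are distinct modulo $q$. They agree at fewer than $L$ of the $L^2$ points. At every other point, exactly one sign gives $f(k)>f(j)$.

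The fraction $\beta$ of heads with $f(k)>f(j)$ therefore satisfies

$$\beta\ge\frac ML+\frac12\Big(1-\frac ML\Big)\Big(1-\frac1L\Big),\qquad\text{so}\qquad2\beta-1\ge\frac{M-1}L.$$

Each such head has $\tanh\frac{b_k-b_j}2\ge1-1/L$. The average over all heads is thus at least $(M-2)/L\ge\gamma+1/L$.

Since $M+2\le\gamma L+6$, the ranges are at most $B=C_{r,\varepsilon}N^{\gamma+\varepsilon}$, and we may take $B\ge\ln L$. The proof ends as for Theorem 1(b). □

*Proof of Proposition 4.* For the pair $\{j,j+1\}$, a nondecreasing head has

$$w_{j+1}-w_j\le\tanh\frac{b_{j+1}-b_j}2\le\frac{b_{j+1}-b_j}2.$$

It also has $w_j+w_{j+1}\ge w_j^{\{j\}}$. By (1),

$$\gamma\,\bar w_j^{\{j\}}\le\frac12\sum_ha_h(b_{h,j+1}-b_{h,j}).$$

Sum over $j<n$ and take expectations. The left side is at least $\gamma(\mu n-1)$, and the right side telescopes to $\frac12\sum_ha_hB_h$. □

*Proof of Proposition 5.* Take $Q=1$. Lemma 7(a) with $s\equiv1$ gives $\langle1\rangle\ge\ln(n/2)-1$. Lemma 8 with $R=1+P_h$ gives $\mathbb E|\langle w_{h,k}-w_{h,j}\rangle|\le\ln(2+P_h)+7$. Applying $\mathbb E\langle\cdot\rangle$ to the hypothesis proves the inequality.

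For sharpness, use Lemma 9 with $L=\lceil\log_2n\rceil$ and any $M\le L/2$ that tends to infinity. Take one head for each outcome, with enough margin that $\eta\le1/L$. Let $a_h$ be its probability times $gL/(M-3)$. The hypothesis then holds, and the left side is at most

$$\frac{gL}{M-3}\big(M\ln2+O(1)\big)=(1+o(1))\,g\ln n.\qquad\square$$

### A.6 Repeated writes

**Lemma 11 (Every dense set contains inversions).** *Let $b$ have range at most $B$, and let $\Omega\subseteq\{1,\dots,n\}$ have $\rho n>0$ elements. Then*

$$\sum_{\substack{j<k\\ j,k\in\Omega}}\frac{\sigma(b_j-b_k)}{k-j}\ \ge\ \frac{\rho^2n}{64}\Big(\ln\frac{\rho^2n}{4(2+B)}-6\Big).$$

*Proof.* *A weight on $\Omega$.* Let $\varphi_i$ be the least density $|\Omega\cap J|/|J|$ over integer intervals $J\subseteq\{1,\dots,n\}$ that contain $i$. This is the minimal function of the indicator of $\Omega$ (Cruz-Uribe & Neugebauer, 1995). It is rational, lies in $[0,1]$ and is positive exactly on $\Omega$. We claim that

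$$\Phi:=\sum_{i=1}^n\varphi_i\ge\frac{\rho^2n}4,\qquad \Phi_{jk}:=\sum_{i=j}^k\varphi_i\ge\frac{(k-j)\,\varphi_j\varphi_k}4\quad(j<k).\tag{8}$$

Let $I$ be an interval of density $x$, and consider its subintervals of density below $\theta$. A minimal subfamily with the same union covers each point at most twice. So that union contains at most $2\theta|I|$ points of $\Omega$. At least $(x-2\theta)|I|$ points of $\Omega\cap I$ therefore lie in no such subinterval.

For $I=\{1,\dots,n\}$ these points have $\varphi_i\ge\theta$. Integrating over $0<\theta<\rho/2$ gives the first bound in (8).

For $I=[j,k]$ put $\kappa=\min(\varphi_j,\varphi_k)$, and note that $x\ge\max(\varphi_j,\varphi_k)$. An interval that meets $I$ without being contained in it contains $j$ or $k$, so its density is at least $\kappa$. For $\theta\le\kappa$, the points found above therefore again have $\varphi_i\ge\theta$. Integrating over $0<\theta<\kappa/2$ gives

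$$\Phi_{jk}\ge|I|\Big(\frac{x\kappa}2-\frac{\kappa^2}4\Big)\ge\frac{|I|\,x\kappa}4,$$

which proves the second bound.

*Stretching the positions.* Choose an integer $Q\ge1$ that makes every $Q\varphi_i$ an integer. Form a sequence $y$ of length $Q\Phi$ by repeating each $b_i$ exactly $Q\varphi_i$ times, in order. Apply Lemma 7(a,b) to this sequence, with this $Q$, with $s\equiv1$ and with $R=1+B$. This gives

$$\sum_{v<v'}T(v'-v)\,\sigma(y_v-y_{v'})\ge\frac{Q\Phi}2\Big(\ln\frac{\Phi}{2(2+B)}-5\Big).\tag{9}$$

We now bound the left side from above. By (4), pairs of copies of one position contribute at most

$$\sum_i\frac{(Q\varphi_i)^2}2\cdot\frac1{2Q}\cdot\frac12\le\frac{Q\Phi}8.$$

For $j<k$ in $\Omega$, a copy of $j$ and a copy of $k$ are at a distance $d$ with $d+2Q\ge Q\Phi_{jk}$. By (4) and (8), the total kernel weight between their copies is at most

$$Q^2\varphi_j\varphi_k\cdot\frac2{Q\Phi_{jk}}\le\frac{8Q}{k-j}.$$

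Substitute both bounds in (9). Since $5+\ln2+\frac14<6$, the sum in the lemma is at least $\frac\Phi{16}\big(\ln\frac\Phi{2+B}-6\big)$. If the claimed bound is positive, it now follows from $\Phi\ge\rho^2n/4$. Otherwise it is trivial. □

*Proof of Theorem 6(a).* Put

$$\alpha=\min\Big(1,\frac{p(m-1)}{4(1+\ln n)}\Big).$$

For each $k$, form $W_k$ by taking $k$ and including each $j<k$ independently with probability $\alpha/(k-j)$. Let $\xi_j$ indicate that $j$ is included. The expected number of earlier writes is at most $p(m-1)/4$. Markov's inequality gives $\Pr(|W_k|>m)\le p/4$, so

$$\mathbb E\,\bar w_k^{W_k}\ge p(1-p/4)\ge3p/4.$$

In one head, discarding the background and using $e^y\ge\sigma(y)$ gives

$$w_k^{W_k}\le\frac1{1+Y_k},\qquad Y_k=\sum_{j<k}\xi_j\,\sigma(b_j-b_k).$$

Write $\bar Y_k=\mathbb EY_k=\alpha\sum_{j<k}\sigma(b_j-b_k)/(k-j)$. For $v\in(0,1)$ and $s\in[0,1]$, convexity gives $v^s\le1-(1-v)s$. By independence, $\mathbb E\,v^{Y_k}\le e^{-(1-v)\bar Y_k}$. Therefore

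$$\mathbb E\frac1{1+Y_k}=\int_0^1\mathbb E\,v^{Y_k}\,dv\le\min(1,1/\bar Y_k).$$

Averaging over $k$ and over the heads shows that some head has $\frac1n\sum_k\min(1,1/\bar Y_k)\ge3p/4$. For that head, the set $\Omega=\{k:\bar Y_k\le4/p\}$ has density $\rho\ge p/2$.

The sum in Lemma 11 is at most $\sum_{k\in\Omega}\bar Y_k/\alpha\le4\rho n/(p\alpha)$. Hence

$$\ln\frac{p^2n}{16(2+B)}-6\le\frac{256}{p\alpha\rho}\le\frac{512}{p^2\alpha}.$$

Finally, $1/\alpha\le1+4/p+8\ln n/(pm)$. This gives $2+B\ge c_p\,n^{1-4096/(p^3m)}$. □

*Proof of Theorem 6(b).* First take one head with $b_j=j\ln\frac2{1-p}$. Without background, a geometric series shows that the latest write of any set receives at least $1-\frac{1-p}2$. Take $B\ge n\ln\frac2{1-p}$ and margin $2B$. By (7), the background takes at most $\frac{1-p}2$. This proves the claim for one head.

Now put $\gamma=1-2(1-p)/(m-1)$, which is at least $2p-1>0$, and put $L=\lceil\log_2n\rceil$. If $L<12/(1-\gamma)$, then $n\le2^{12}n^\gamma$, and the single head suffices after enlarging $C_p$.

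Otherwise use Lemma 10 with this $\gamma$, restricted to $n$ positions. For large enough $C_p$, the number $B=C_p(\ln m)n^\gamma$ exceeds both the ranges and $\ln L$. So the background mass is at most $1/L$ in each head.

Let $|W|\le m$ and $k=\max W$. In each head, an earlier write $j\in W$ receives at most $\sigma(b_j-b_k)$. By Lemma 10, the average of this quantity over the heads is at most $\frac{1-\gamma}2-\frac1L$, which is nonnegative. Hence

$$\bar w_k^W\ge1-\frac1L-(m-1)\Big(\frac{1-\gamma}2-\frac1L\Big)\ge p.\qquad\square$$
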